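\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[left=3cm, right=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}
\newenvironment{pde}{\left\{\begin{array}{rll}}{\end{array}\right.}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\NN}{\mathcal N}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ramp}{\bar\sigma}

\allowdisplaybreaks

\begin{document}

\title[One additional layer and the Dirichlet Laplacian]{Solving the Poisson Equation on general domains with one additional layer: Dimension-free approximation at optimal depth}
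\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
If the domain and the data of a boundary value problem are described by neural networks, how much deeper must a network be to describe the solution? For the Dirichlet Laplacian, we show that one additional hidden layer is enough. The width of this layer is polynomial in the inverse accuracy and independent of the dimension, and its weights are drawn from a distribution which depends neither on the domain nor on the data. The result covers all convex domains and the regions above graphs of Barron functions. In particular, two hidden layers overcome the curse of dimensionality when such a domain and the data are given by Barron functions. One hidden layer does not, even on the ball with a single neuron as boundary condition. The main step is to approximate the indicator of survival of a Brownian path by a polynomial of logarithmic degree.
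\end{abstract}

\maketitle

\section{Introduction}

The Deep Ritz method \cite{EY18} and physics-informed neural networks \cite{RPK19} look for the solution of a partial differential equation (PDE) among the networks of a fixed architecture. Neural operators \cite{KLL23} do the same for the map from the data to the solution. Either approach can only succeed if some network of moderate size is close to the target. E and Wojtowytsch \cite{EW20} therefore proposed a regularity theory in which representability takes the place of smoothness. They asked whether the solution is a network whenever the data are, and whether it needs more layers than the data.

We study this question for the problem
\begin{equation}\label{eq pde}
\begin{pde}
-\Delta u &= f &\text{in }\Omega\\
u &= g &\text{on }\partial\Omega,
\end{pde}
\qquad\qquad \Omega = \{x\in\R^d : \rho(x)>0\},
\end{equation}
in arbitrary dimension. The defining function $\rho$ is treated as part of the data. The basic case is that $\rho, g, f$ are networks with one hidden layer or their infinite width limits, the Barron functions.

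Positive results at small depth have been obtained for flat boundaries. Vaishampayan and Wojtowytsch \cite{VW24} prove that harmonic extension to a half-space preserves the Barron space of the activation $\mathrm{ReLU}^\alpha$ for $0<\alpha<1$, and that it misses by a logarithm for integer powers. Wojtowytsch \cite{Woj26} proves the logarithmic bound for ReLU on half-spaces and planar rectangles. The cube with homogeneous boundary conditions is treated in \cite{CH25}. General domains and networks with several hidden layers are both listed as open problems in \cite[Section 4]{VW24}.

Exact representation is too much to ask for in these problems. The harmonic extension of a single ReLU neuron to a ball is not a Barron function if $d\geq 3$ \cite[Lemma 3.1]{EW20}. On a domain with Barron boundary in the sense of \cite{CPV23}, and even on a half-space, the solution may fail to be Lipschitz continuous. It then belongs to no class of ReLU networks with bounded coefficients, whatever the depth \cite{EW20, Woj26}. We ask instead for approximation to accuracy $\eps$ with size and weights polynomial in $1/\eps$.

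On curved domains, polynomial size has been achieved by very deep networks. Grohs and Herrmann \cite{GH22} treat convex domains. Beznea, C\^impean, Lupa\c scu-Stamate, Popescu and Zarnescu \cite{BCL22} obtain uniform error bounds under an exterior ball condition. Both works emulate the walk on spheres, each step of which evaluates a network for the distance function at the output of the previous step. The depth is thus proportional to the number of steps, which in \cite{BCL22} is of order $d\log(d/\eps)$ for convex domains. This leaves two questions.

\begin{enumerate}
\item How many hidden layers are needed to solve \eqref{eq pde} efficiently on curved, possibly non-convex domains?
\item Can the same network pass from the data to the solution on all of these domains?
\end{enumerate}

Our main result, Theorem \ref{theorem main}, answers both. With $\ramp$ denoting the difference of two ReLU units, we show that
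\begin{equation}\label{eq layer}
\NN[\rho,g,f](x) = \sum_{i=1}^n a_i\,\ramp\bigg(\sum_{j=1}^D w_{ij}\,\rho(x+y_{ij}) + v_i\,g(x+y_{i0}) + v_i'\,f(x+y_{i0}) + b_i\bigg)
\end{equation}
approximates $u(x)$ to accuracy $\eps$ with $n\leq \eps^{-C}$ and $D\leq C|\log\eps|$. The parameters are random, and their law does not depend on $\rho$, $g$, $f$ or $x$. The constant $C$ depends on the H\"older exponent of $g$ and on one geometric parameter $\kappa$, but not on the dimension. We may take $\kappa = 1/3$ for every convex domain. For the region above the graph of a Barron function, $\kappa$ depends only on the Barron norm, which need not be small.

It follows that if $\rho, g, f$ have $\ell$ hidden layers and $m$ neurons, then $u$ is approximated by a network with $\ell+1$ hidden layers and $m\,\eps^{-C}$ neurons. This holds in $L^2$ of any probability measure, and uniform approximation costs another factor of order $d$. For $\ell=1$ the depth is optimal. On the unit ball with $g = \mathrm{ReLU}(x_1)$, a network with one hidden layer needs more than $2^{d-2}$ neurons to reach accuracy $c\,d^{-4}$, whatever its continuous activation and its weights (Theorem \ref{theorem lower}).

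Formula \eqref{eq layer} can also be read as a convolutional neural operator with a single hidden layer. It approximates the nonlinear map from the domain to the solution at an algebraic rate. Such rates are impossible for general Lipschitz operators \cite{LS23}. Expression rates for shape-to-solution maps are studied in \cite{HS26}. Our bound requires neither a reference domain nor a parametrization of the family of shapes.

The proof starts from the observation that the positions $x+W_t$ of a fixed Brownian path are translates of $x$, so that $\rho$ can be evaluated at all of them in parallel. Testing the signs of these values in one layer and combining the tests in further layers gives bounded depth by elementary means. The difficulty is to do everything in a single layer. One layer can form a product of $D$ factors at a cost exponential in $D$, whereas the survival of the path is a product of $N = \eps^{-C}$ tests. We show that survival is approximated by a polynomial of degree $O(|\log\eps|)$ in the tests (Theorem \ref{theorem polynomial}). For arbitrary random bits, the probabilistic polynomials of \cite{BRS91, Tar93} have degree $O(\log N\cdot|\log\eps|)$, which would not give polynomial size. Our improvement uses the Markov property and the fact that a path which has left the domain has a fair chance of being found outside at every later time scale.

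Section \ref{section setting} introduces the domains, the data and the layers. Section \ref{section pde} contains the polynomial approximation (Section \ref{section polynomial}), the construction of the network (Sections \ref{section bumps} and \ref{section main}) and the lower bound (Section \ref{section lower}). Section \ref{section open} discusses what remains open. Two proofs are given in appendices.

\subsection{Notation and Gaussian estimates}
We write $\sigma(z) = \max\{z,0\}$ and $\ramp(z) = \sigma(z)-\sigma(z-1)$. The open Euclidean ball of radius $R$ about the origin is $B_R$. Throughout, $W$ is a standard Brownian motion in $\R^d$ and $X_t = x+W_t$. Unless stated otherwise, $C$ denotes a constant which depends only on the parameters $\kappa$ and $\alpha$ introduced below and which may change from line to line. We always take $\eps\in(0,1/2]$, so that constant factors can be absorbed into $\eps^{-C}$.

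We use two standard properties of the standard Gaussian measure $\gamma$ on $\R^d$, see \cite{BGL14}. First, a $1$-Lipschitz function has variance at most $1$. Second, for $c\in[0,1]$, the Mehler operator $T_cF(y) = \int F(cy+\sqrt{1-c^2}\,z)\d\gamma(z)$ is self-adjoint on $L^2(\gamma)$, fixes the constants, and has norm $c$ on their orthogonal complement. The next lemma is the Gaussian form of the hitting property of expander walks \cite{AKS87}.

\begin{lemma}\label{lemma hitting}
Let $0<t_1<\dots<t_n$ with $t_{k+1}\geq 2t_k$, and let $E_1,\dots,E_n\subseteq\R^d$ be Borel sets with $\P(W_{t_k}\in E_k)\leq 1-\kappa$. Then
\[
\P\big(W_{t_k}\in E_k\text{ for all }k\big)\leq (1-\kappa/4)^n.
\]
\end{lemma}

\begin{proof}
The vectors $W_{t_k}/\sqrt{t_k}$ form a Markov chain with marginals $\gamma$ and transition operators $T_{c_k}$, where $c_k = \sqrt{t_k/t_{k+1}}\leq 3/4$. Let $M_k$ be multiplication by the indicator of $E_k/\sqrt{t_k}$ and let $\Pi$ be the projection onto the constants. Then $\|M_k\Pi M_{k+1}\|\leq 1-\kappa$ and $\|T_{c_k}-\Pi/4\|\leq 3/4$, so $\|M_kT_{c_k}M_{k+1}\|\leq 1-\kappa/4$. The probability equals
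\[
\big\langle M_11,\,(M_1T_{c_1}M_2)\cdots(M_{n-1}T_{c_{n-1}}M_n)\,M_n1\big\rangle_{L^2(\gamma)} \leq (1-\kappa)(1-\kappa/4)^{n-1}.\qedhere
\]
\end{proof}

\section{Domains, data and convolutional layers}\label{section setting}

\subsection{Barron functions}
Let $\alpha\in(0,1]$. As in \cite{VW24}, the Barron space $\B_\alpha$ consists of the functions
\[
\varphi(x) = \E_{(a,w,b)\sim\pi}\big[a\,\sigma(w^Tx+b)^\alpha\big]\qquad\text{with}\qquad \|\varphi\|_{\B_\alpha} = \inf_\pi \E_\pi\big[|a|(|w|+|b|)^\alpha\big]<\infty,
\]
where the infimum runs over all probability measures which represent $\varphi$. They satisfy $|\varphi(x+y)-\varphi(x)|\leq \E_\pi[|a|\,|w^Ty|^\alpha]$. Since $w^TW$ is a multiple of a one-dimensional Brownian motion, the inequalities of Jensen and Doob give
\begin{equation}\label{eq barron increments}
\E\big|\varphi(x+W_t)-\varphi(x)\big|\leq \|\varphi\|_{\B_\alpha}t^{\alpha/2},\qquad
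\E\sup_{s\leq t}\big|\varphi(x+W_s)-\varphi(x)\big|\leq 2\,\|\varphi\|_{\B_\alpha}t^{\alpha/2}.
\end{equation}
For a general $\alpha$-H\"older function the same bounds hold with $d^{\alpha/2}$ times the H\"older constant in place of the Barron norm.

\subsection{Regular defining functions}
Our geometric assumption is an exterior density condition in which volume is measured by Gaussians.

\begin{definition}
Let $\kappa\in(0,1/2)$. A function $\rho:\R^d\to\R$ is \emph{$\kappa$-regular} if it is $1$-Lipschitz and
\begin{equation}\label{eq regular}
\P\Big(\rho(x+W_t)\leq \sigma(\rho(x)) - \kappa\sqrt t\Big)\geq\kappa\qquad\text{for all }x\in\R^d,\ t>0.
\end{equation}
We then write $\Omega = \{\rho>0\}$, $\tau = \inf\{t\geq 0: X_t\notin\Omega\}$ and $\theta = 1-\kappa/4$.
\end{definition}

\begin{lemma}\label{lemma examples}
The following statements hold in every dimension.
\begin{enumerate}
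\item The signed distance function $\rho_0$ of a non-empty open convex set $\Omega\neq\R^d$, taken positive inside, is $1/3$-regular.
\item If $\|\varphi\|_{\B_1}\leq 1/20$, then $\frac{20}{21}(\rho_0+\varphi)$ is $1/10$-regular.
\item If $\varphi$ is a function of $\hat x\in\R^{d-1}$ with $\|\varphi\|_{\B_1}\leq L$, then $\rho(\hat x,x_d) = (x_d-\varphi(\hat x))/(1+L)$ is $\kappa$-regular with $\kappa = \Phi(-2L-1)/2$. Here $\Phi$ is the standard normal distribution function.
\item The class of $\kappa$-regular functions is closed under finite minima and under the rescalings $\rho\mapsto\rho(R\,\cdot)/R$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\rho_0(x) = \min_{|\nu|=1}\big(\sup_{y\in\Omega}\nu^Ty-\nu^Tx\big)$. If $\nu$ is a minimizer at $x$, then $\rho_0(x+W_t)\leq\rho_0(x)-\nu^TW_t$. The first claim follows from $\Phi(-1/3)>1/3$.

For the second claim, $\nu^TW_t\geq\sqrt t/2$ has probability greater than $0.3$. By \eqref{eq barron increments}, the increment of $\varphi$ exceeds $\sqrt t/4$ in modulus with probability at most $0.2$. Hence $\rho_0+\varphi$ drops by at least $\sqrt t/4$ with probability at least $0.1$.

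For the third claim, the increment of $\varphi$ is at most $2L\sqrt t$ in modulus with probability at least $1/2$. Independently, the last coordinate of $W_t$ is at most $-(2L+1)\sqrt t$ with probability $2\kappa$. If both occur, $\rho$ drops by at least $\sqrt t/(1+L)\geq\kappa\sqrt t$.

For a minimum, apply \eqref{eq regular} to a function which attains the minimum at $x$. Scale invariance follows from Brownian scaling.
\end{proof}

\begin{example}\label{example ball}
The unit ball has the signed distance function $1-|x| = 1-\sqrt{2\pi}\,\E\,\sigma(W_1^Tx)$, whose Barron norm is at most $1+\sqrt{2\pi d}$. Adding a small Barron function produces bounded domains which are in general neither convex nor smooth and satisfy no exterior ball condition.
\end{example}

\begin{lemma}\label{lemma exit}
Let $\rho$ be $\kappa$-regular.
\begin{enumerate}
\item If $0<t_1<\dots<t_n$ with $t_{k+1}\geq 2t_k$ and $\rho(x)\leq\frac\kappa2\sqrt{t_1}$, then
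\[
\P\Big(\rho(X_{t_k})>-\tfrac\kappa2\sqrt{t_k}\text{ for all }k\Big)\leq\theta^n.
\]
\item If $\rho(x)\leq1$, then $\P(\tau>2^{n+1}\kappa^{-2})\leq\theta^n$. If $\rho\leq 1$ everywhere, then $\P(\tau>4n\kappa^{-2})\leq\theta^n$.
\item For all $x$ and $t$, we have $\E\,\sigma\big(\rho(X_t)-\sigma(\rho(x))\big)\leq(1+\kappa^{-1/2})\sqrt t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq regular} and Lemma \ref{lemma hitting}. The choice $t_k = 2^{k+1}\kappa^{-2}$ gives the first bound in (2). The second follows from the case $n=1$ and the Markov property. Finally, $Y = \rho(X_t)$ has variance at most $t$ and satisfies $Y\leq\sigma(\rho(x))$ with probability at least $\kappa$. Chebyshev's inequality gives $\E Y\leq\sigma(\rho(x))+\sqrt{t/\kappa}$. Together with $\E|Y-\E Y|\leq\sqrt t$, this proves (3).
\end{proof}

\subsection{Admissible data}

\begin{definition}
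Let $\kappa\in(0,1/2)$ and $\alpha\in(0,1]$. A triple $(\rho,g,f)$ of continuous functions on $\R^d$ is \emph{admissible} if
\begin{enumerate}
\item $\rho$ is $\kappa$-regular,
\item $|g(x)|\leq 1$ and $\E\sup_{s\leq t}|g(x+W_s)-g(x)|\leq t^{\alpha/2}$ for all $x\in\partial\Omega$ and $t\leq1$, and
\item either $f\equiv0$, or $\rho\leq1$ and $|f|\leq1$ in $\Omega$.
\end{enumerate}
\end{definition}

By Lemma \ref{lemma exit}, $\tau$ is finite almost surely and every boundary point is regular for Brownian motion. The unique bounded distributional solution of \eqref{eq pde} which is continuous up to the boundary is therefore
\begin{equation}\label{eq kakutani}
u(x) = \E\left[g(X_\tau)+\frac12\int_0^\tau f(X_t)\d t\right],
\end{equation}
see \cite[Chapter 8]{MP10}. This formula is all that we use about $u$.

\begin{remark}\label{remark normalization}
By \eqref{eq barron increments}, the bound on the increments of $g$ holds if $\|g\|_{\B_\alpha}\leq1/2$. On bounded domains the normalizations cost only polynomial factors. Suppose that $\rho$ is $\kappa$-regular, that $\Omega\subseteq B_R$ with $R\geq1$, and that $g,f$ are bounded by $R$ on $\overline\Omega$ and $\alpha$-H\"older with constant $R$. Put $A = 2\sqrt d\,R^3$. Then the triple $\big(\rho(R\,\cdot)/R,\ g(R\,\cdot)/A,\ R^2f(R\,\cdot)/A\big)$ is admissible, its defining function is at most $1$, and its solution is $u(R\,\cdot)/A$.
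\end{remark}

\subsection{Convolutional layers and products}

We call a map of the form \eqref{eq layer} a \emph{convolutional layer} of width $n$ and stencil size $D$. Translating the input of a network only changes the biases of its first layer, and the affine output map of a network can be merged with the linear combination inside $\ramp$. Hence, if $\rho,g,f$ are networks with $\ell$ hidden layers and at most $m$ neurons each, then
\begin{equation}\label{eq count}
\NN[\rho,g,f]\text{ is a network with $\ell+1$ hidden layers and at most }n\big((D+2)m+2\big)\text{ neurons.}
\end{equation}
The first $\ell$ layers may use any activation.

One layer can multiply $k$ bump functions at a cost exponential in $k$. We need this on the whole of $\R^k$, because $\rho(X_t)$ admits no lower bound independent of $d$.

\begin{lemma}\label{lemma product}
Let $\mathcal P\subset C_c^\infty(\R)$ be finite. There is a constant $C$ depending only on $\mathcal P$ with the following property. For all $k\geq1$, $\psi_1,\dots,\psi_k\in\mathcal P$ and $\eta\in(0,1)$, there is a signed measure $\mu$ on $S^{k-1}\times[-1/\eta,1/\eta]$ of total variation at most $C^k$ such that
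\[
\sup_{z\in\R^k}\left|\prod_{j=1}^k\psi_j(z_j)-\int\ramp\left(\frac{\omega^Tz-b}\eta\right)\d\mu(\omega,b)\right|\leq C^k\eta.
\]
\end{lemma}

This is a quantitative form of the Fourier and Radon representations in \cite{Bar93, OWSS19}. It is proved in Appendix \ref{appendix product}.

\section{The Dirichlet problem on general domains}\label{section pde}

\subsection{Survival as a polynomial of logarithmic degree}\label{section polynomial}

Fix a $\kappa$-regular function $\rho$, a starting point $x$ and a time step $h>0$. The \emph{rank} $r(i)$ of an integer $i\geq1$ is the largest $r$ such that $2^r$ divides $i$. Let $U_1,U_2,\dots$ be independent of each other and of $W$, with a common smooth density supported in $[\kappa/4,\kappa/2]$ which we fix once and for all. We test for an exit at time $ih$ by
\begin{equation}\label{eq bits}
e_i = 1_{\{\rho(X_{ih})\leq-U_is_i\}},\qquad s_i = \sqrt{2^{r(i)}h}.
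\end{equation}
Thus $e_i=1$ means that the path is outside $\Omega$, by a margin adapted to the coarsest dyadic grid which contains $ih$. Let $\F_i$ be the $\sigma$-algebra generated by $(W_t)_{t\leq ih}$ and $U_1,\dots,U_i$.

For $r\geq0$, let $i^{[r]}$ be the unique integer of rank $r$ in $[i+2^r,\,i+3\cdot2^r)$. For all $r,n\geq0$ we have
\begin{equation}\label{eq future}
\P\big(e_j=0\text{ for }j = i^{[r]},i^{[r+3]},\dots,i^{[r+3(n-1)]}\ \big|\ \F_i\big)\leq\theta^n\qquad\text{on }\{e_i=1\}.
\end{equation}
Indeed, the time lags $(j-i)h$ grow by a factor of at least $8/3$ from one index to the next, and $e_j=0$ implies $\rho(X_{jh})>-\frac\kappa2s_j\geq-\frac\kappa2\sqrt{(j-i)h}$. So \eqref{eq future} follows from the Markov property and Lemma \ref{lemma exit}(1). No other property of the tests is used in this subsection.

Let $N\geq2$ be a power of two and $[N] = \{1,\dots,N\}$. We call $Q\subseteq[N]$ \emph{closed} if $N\in Q$ and if, for every $i\in Q$, each of the numbers $i\pm2^{r(i)}$ which lies in $[N]$ belongs to $Q$.

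\begin{lemma}\label{lemma closed}
There are at most $4^D$ closed sets with at most $D$ elements. If $Q = \{q_1<\dots<q_k\}$ is closed, then
\[
q_1 = 2^{r(q_1)},\qquad q_{j+1}-q_j\leq2^{r(q_j)},\qquad\sum_{j<k}\big|r(q_{j+1})-r(q_j)\big|\leq2k.
\]
\end{lemma}

\begin{proof}
For $i<N$, exactly one of the numbers $i\pm2^{r(i)}$ has rank $r(i)+1$, and it lies in $[N]$. Calling it the parent of $i$ makes $[N]$ a binary tree with root $N$, in which the descendants of each node, together with the node, form an interval. A closed set is a subtree containing the root, so the count follows from the bound $4^n$ on the Catalan numbers. The first two displayed properties are immediate from the definition. The walk in the subtree which visits $q_1,\dots,q_k$ in this order crosses each edge at most twice, and the rank changes by one along each edge. This gives the third.
\end{proof}

\begin{theorem}\label{theorem polynomial}
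Let $0\leq M\leq N$ and $\delta\in(0,1/2]$. There are an integer $D\leq C\log(N/\delta)$, independent of $M$, and a polynomial $P_M$ such that
\[
\E\left|\prod_{i=1}^M(1-e_i)-P_M(e_1,\dots,e_M)\right|\leq\delta.
\]
The polynomial is a sum of at most $16^D$ terms $\pm\prod_{i\in I}(1-e_i)$, and each $I$ is contained in a closed set with at most $D$ elements. It depends only on $\kappa,N,M$ and $\delta$.
\end{theorem}

\begin{proof}
{\bf Proof strategy.} Inclusion--exclusion cannot be truncated directly, since a path which leaves $\Omega$ typically fails very many tests. We first thin out the failed tests by letting each of them hide those of lower rank nearby, as in a Mat\'ern hard-core process \cite{Mat86} with a radius depending on the rank. We then show that inclusion--exclusion over the remaining ones converges geometrically.

Put $\beta = \frac1{12}\log_2(1/\theta)\in(0,1/2)$ and $\Lambda = 16/\kappa$. Choose an integer $p\geq2$, depending only on $\kappa$, such that
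\begin{equation}\label{eq choice p}
\Lambda^{1/p}\leq2^\beta\qquad\text{and}\qquad2\Big(\sum_{l\geq p}2^{-\beta l}\Big)^2\leq\frac12,
\end{equation}
and let $K = 2^p$.

{\bf Step 1. Thinning.} We say that $j$ \emph{blocks} $i$ if $|i-j|\leq K2^{r(j)}$ and either $r(j)>r(i)$, or $r(j)=r(i)$ and $j<i$. For $i\leq M$ and $S\subseteq[M]$, define
\[
V_i = e_i\prod_{j\leq M,\ j\text{ blocks }i}(1-e_j),\qquad V_S = \prod_{i\in S}V_i.
\]
If $\{i\leq M:e_i=1\}$ is non-empty, then the smallest of its elements of maximal rank has $V_i=1$. Therefore
\begin{equation}\label{eq inclusion exclusion}
\prod_{i=1}^M(1-e_i) = \prod_{i=1}^M(1-V_i) = \sum_{S\subseteq[M]}(-1)^{|S|}V_S.
\end{equation}
If one element of $S$ blocks another, then $V_S=0$. We call all other sets \emph{separated}. For a separated set $S = \{i_1<\dots<i_n\}$ and $k<n$, put
\[
r_k = r(i_k),\qquad b_k = \lfloor\log_2(i_{k+1}-i_k)\rfloor,\qquad l_k = b_k-r_k,\qquad l_k' = b_k-r_{k+1},
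\]
with $r_n = r(i_n)$, and let $\|S\| = \sum_{k<n}l_k$. Separation gives $i_{k+1}-i_k>K2^{\max\{r_k,r_{k+1}\}}$. Hence
\begin{equation}\label{eq gaps}
l_k,\ l_k'\geq p,\qquad\sum_{k<n}(l_k'-l_k) = r_1-r_n\leq\log_2N.
\end{equation}

{\bf Step 2. The number of variables in $V_S$.} Let $S$ be separated and let $Q(S)$ consist of $N$, the elements of $S$, and all $j\leq N$ which block an element of $S$. It contains the index of every variable in $V_S$. We claim that $Q(S)$ is closed and that
\begin{equation}\label{eq size}
|Q(S)|\leq2K\big(\|S\|+\log_2N+1\big).
\end{equation}
For each $j\in Q(S)\setminus\{N\}$ there is a $k$ with
\begin{equation}\label{eq assign}
r_k\leq r(j)\qquad\text{and}\qquad|i_k-j|\leq K2^{r(j)}.
\end{equation}
If $j' = j\pm2^{r(j)}\in[N]$, then $r(j')>r(j)$ and $|i_k-j'|\leq(K+1)2^{r(j)}\leq K2^{r(j')}$. So $j'$ blocks $i_k$, and $Q(S)$ is closed.

Assign $j$ to the largest $k$ which satisfies \eqref{eq assign}. At most $K+1$ integers of any given rank are assigned to any given $k$. Thus $k=n$ receives at most $(K+1)(\log_2N+1)$ integers, and each $k<n$ receives at most $(K+1)(l_k+1)$ integers of rank at most $b_k$.

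Suppose that $j$ is assigned to $k<n$ and $r(j)>b_k$. Then $r(j)>r_{k+1}$, so maximality of $k$ gives $|i_{k+1}-j|>K2^{r(j)}$. With \eqref{eq assign}, this implies $j+K2^{r(j)}\in[i_k,i_{k+1})$. The map $j\mapsto j+K2^{r(j)}$ preserves the rank and is therefore injective. The interval $[i_k,i_{k+1})$ has fewer than $2^{b_k+1}$ elements, so it contains at most one integer of rank greater than $b_k$. Hence there is at most one such $j$. Since $K\geq4$ and $l_k\geq2$, we have $(K+1)(l_k+1)+1\leq2Kl_k$, and \eqref{eq size} follows.

{\bf Step 3. Exits which are not blocked from the past.} For an interval $J$ of positive integers, let $H_r(J)$ be the number of $i\in J$ such that $r(i)=r$, $e_i=1$, and $e_j=0$ for all $j\in J$ with $j<i$ which block $i$. We claim that for integers $b\geq r$ and $|J|\leq2^b$,
\begin{equation}\label{eq past}
\E\big[H_r(J)\,\big|\,\F_{\min J}\big]\leq\Lambda^{(b-r)/p}\leq2^{\beta(b-r)}.
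\end{equation}
The second inequality is \eqref{eq choice p}. We prove the first by induction on $b$. If $b\leq r+p$, each element of $J$ of rank $r$ blocks all later ones, so $H_r(J)\leq1$.

Let $b' = b-p>r$. Divide $J$ into consecutive intervals $J_1,J_2,\dots$ with $2^{b'}$ elements each, except that the last may be shorter. Call $J_a$ \emph{active} if it contains an $i$ with $e_i=1$ and there is no $j\in J$ with $j<\min J_a$, $r(j)=b'$ and $e_j=1$. Such a $j$ would block every element of $J_a$ of rank $r$, because $|J|\leq K2^{b'}$. Writing $\pi_a$ for the first $i\in J_a$ with $e_i=1$, we get
\[
H_r(J)\leq\sum_{a:\ J_a\text{ active}}H_r\big(J_a\cap[\pi_a,\infty)\big).
\]
The event that $J_a$ is active and $\pi_a=i$ belongs to $\F_i$. If $\nu$ is the number of active intervals, the induction hypothesis therefore gives
\[
\E\big[H_r(J)\,\big|\,\F_{\min J}\big]\leq\Lambda^{(b'-r)/p}\,\E\big[\nu\,\big|\,\F_{\min J}\big].
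\]
Suppose that $J_a$ is the $(4n+1)$-th active interval and $\pi_a=i$. This event also belongs to $\F_i$. By \eqref{eq future}, the index $j = i^{[b']}$ has $e_j=1$ with conditional probability at least $1-\theta$. Since $j<\min J_a+4\cdot2^{b'}$, none of $J_{a+4},J_{a+5},\dots$ is then active, and $\nu\leq4n+4$. Consequently $\P(\nu\geq4n+1\,|\,\F_{\min J})\leq\theta^n$ for all $n\geq0$, and $\E[\nu\,|\,\F_{\min J}]\leq4/(1-\theta) = \Lambda$. This proves \eqref{eq past}.

{\bf Step 4. Geometric convergence.} We claim that
\begin{equation}\label{eq moment}
\sum_{S\neq\emptyset\text{ separated}}2^{\beta\|S\|}\,\E V_S\leq2N^2.
\end{equation}
Group the sets $S$ according to $n$, $i_1$ and the numbers $(l_k,l_k')_{k<n}$. These determine all $r_k$ and $b_k$. For $k<n$ and an integer $i$ of rank $r_k$, let $J_k(i) = [i+2^{b_k},\,i+2^{b_k+1})$, and let $A_k(i)$ be the indicator of the event that $e_j=0$ for the $\lfloor l_k/3\rfloor$ indices
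\[
j = i^{[r]},\qquad r = r_k+1,\ r_k+4,\ \dots,\ r_k+3\lfloor l_k/3\rfloor-2.
\]
These indices block $i$. They lie to the left of $J_k(i)$, since $r\leq b_k-2$. If $V_S=1$, it follows that $e_{i_1}=1$ and that, for every $k<n$, $A_k(i_k)=1$ and $i_{k+1}$ is one of the integers counted by $H_{r_{k+1}}(J_k(i_k))$.

Condition first on $\F_{\min J_k(i)}$ and then on $\F_i$. By \eqref{eq past} and \eqref{eq future}, on $\{e_i=1\}$ we have
\[
\E\big[A_k(i)\,H_{r_{k+1}}(J_k(i))\,\big|\,\F_i\big]\leq\theta^{\lfloor l_k/3\rfloor}\,2^{\beta l_k'}\leq2\cdot2^{-4\beta l_k+\beta l_k'}.
\]
The conditions with index less than $k$, together with $e_{i_1}=1$, are $\F_{i_k}$-measurable and imply $e_{i_k}=1$. We may therefore sum over $i_n,i_{n-1},\dots,i_2$ in turn. The contribution of one group to \eqref{eq moment} is at most
\[
\prod_{k<n}2\cdot2^{-3\beta l_k+\beta l_k'} = 2^{2\beta\sum_k(l_k'-l_k)}\prod_{k<n}2\cdot2^{-\beta l_k-\beta l_k'}\leq N\prod_{k<n}2\cdot2^{-\beta l_k-\beta l_k'},
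\]
where we used \eqref{eq gaps} and $2\beta\leq1$. By \eqref{eq choice p}, the sum over all $l_k,l_k'\geq p$ is at most $2^{1-n}N$. Summing over $n\geq1$ and $i_1\leq N$ gives \eqref{eq moment}.

{\bf Step 5. Truncation.} Let $L = \beta^{-1}\log_2(2N^2/\delta)$. Define $P_M$ by keeping in \eqref{eq inclusion exclusion} only the separated sets with $\|S\|\leq L$, including the empty set. By \eqref{eq moment}, the error in $L^1$ is at most $2^{-\beta L}\cdot2N^2 = \delta$. By \eqref{eq size}, each retained set has $|Q(S)|\leq D:=\lfloor2K(L+\log_2N+1)\rfloor$. There are at most $4^D\cdot2^D$ such sets by Lemma \ref{lemma closed}. Using $(1-e_j)^2 = 1-e_j$ and writing $e_i = 1-(1-e_i)$ for $i\in S$, we expand each $V_S$ into at most $2^D$ terms of the required form.
\end{proof}

\subsection{From tests to bump functions}\label{section bumps}

Let $\chi(z) = \P(U_1>-z)$. This is a smooth step function which vanishes for $z\leq-\kappa/2$ and equals $1$ for $z\geq-\kappa/4$. Averaging over the thresholds gives
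\begin{equation}\label{eq average}
\E\bigg[\prod_{i\in I}(1-e_i)\,\bigg|\,W\bigg] = \prod_{i\in I}\chi(z_i),\qquad z_i = \frac{\rho(X_{ih})}{s_i}.
\end{equation}
Lemma \ref{lemma product} does not apply to $\chi$, which is not compactly supported. Fix a smooth non-increasing function $\zeta$ with $\zeta=1$ on $(-\infty,1]$ and $\zeta=0$ on $[2,\infty)$, and put
\[
\psi(z) = \zeta(z)-\zeta(2z),\qquad\chi_0 = \chi\zeta,\qquad\chi_k(z) = \psi(2^{-k}z)\quad\text{for }k\geq1.
\]
Then $\chi_0,\psi\in C_c^\infty(\R)$, all $\chi_k$ are non-negative, and $\chi = \sum_{k\geq0}\chi_k$. Inserting this decomposition into every factor of \eqref{eq average} would create too many terms. However, $\rho$ rarely increases quickly along the path, so few patterns of magnitudes occur.

\begin{lemma}\label{lemma patterns}
Let $h\leq1$ and $\delta\in(0,1/2]$, and let $I$ be contained in a closed set with at most $D$ elements. There is a set $\mathcal K\subset\N_0^I$ with $|\mathcal K|\leq C^D(h\delta)^{-C}$, depending only on $\kappa,I,D,h$ and $\delta$, such that
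\[
\E\left|\prod_{i\in I}\chi(z_i)-\sum_{(k_i)\in\mathcal K}\prod_{i\in I}\chi_{k_i}(z_i)\right|\leq\delta\qquad\text{whenever }\rho(x)\leq1.
\]
\end{lemma}

\begin{proof}
Let $q_1<\dots<q_n$ be the elements of the closed set and let $q_0=0$. Put
\[
\lambda_j = \max\{z_{q_j},1\}\quad(1\leq j\leq n),\qquad\xi_j = \frac{\sigma\big(\rho(X_{q_{j+1}h})-\sigma(\rho(X_{q_jh}))\big)}{\sqrt{(q_{j+1}-q_j)h}}\quad(0\leq j<n).
\]
By Lemma \ref{lemma closed}, $s_{q_1} = \sqrt{q_1h}$ and $\rho(X_{q_{j+1}h})\leq s_{q_j}(\lambda_j+\xi_j)$ for $j\geq1$. Hence
\[
\lambda_1\leq h^{-1/2}(1+\xi_0),\qquad\lambda_{j+1}\leq2^{|r(q_{j+1})-r(q_j)|/2}\,(1+\xi_j)\,\lambda_j.
\]
Lemma \ref{lemma exit}(3) and the Markov property give $\E\prod_j(1+\xi_j)\leq(2+\kappa^{-1/2})^D$. By Markov's inequality and Lemma \ref{lemma closed}, outside an event of probability at most $\delta$ the positive increments of the sequence $0,\log_2\lambda_1,\dots,\log_2\lambda_n$ add up to at most
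\[
E_0 := \tfrac12\log_2(1/h)+D+D\log_2(2+\kappa^{-1/2})+\log_2(1/\delta).
\]
The sequence is non-negative and starts at zero, so its total variation is then at most $2E_0$. The same bound holds for its subsequences.

If $\chi_k(z)\neq0$, then $|k-\log_2\max\{z,1\}|\leq1$. Let $\mathcal K$ consist of those $(k_i)_{i\in I}$ which, listed in increasing order of $i$ and preceded by $0$, have total variation at most $E := \lceil2E_0+2D\rceil$. Outside the exceptional event, every non-zero term in the expansion of $\prod_i\chi(z_i)$ belongs to $\mathcal K$. On the exceptional event, both the product and the partial sum lie in $[0,1]$. Counting the signs and the moduli of the increments gives
\[
|\mathcal K|\leq2^{|I|}\binom{E+|I|}{|I|}\leq2^{E+2D}.\qedhere
\]
\end{proof}

\subsection{One additional layer suffices}\label{section main}

We can now construct the layer. It is an average of independent copies of one random neuron.

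\begin{theorem}\label{theorem main}
Let $\kappa\in(0,1/2)$ and $\alpha\in(0,1]$. There is a constant $C = C(\kappa,\alpha)$ such that for every $d\geq1$ and $\eps\in(0,1/2]$ there is a random neuron
\[
Z[\rho,g,f](x) = a\,\ramp\bigg(\sum_{j=1}^Dw_j\,\rho(x+y_j)+v\,g(x+y_0)+v'f(x+y_0)+b\bigg)
\]
with the following properties.
\begin{enumerate}
\item The law of the parameters depends only on $\kappa,\alpha,d$ and $\eps$, and
\[
D\leq C|\log\eps|,\qquad|a|,\,|w_j|,\,|v|,\,|v'|,\,|b|\leq\eps^{-C},\qquad|y_j|\leq\sqrt d\,\eps^{-C}.
\]
\item For every admissible triple $(\rho,g,f)$ and every $x$ with $0<\rho(x)\leq1$, the solution $u$ of \eqref{eq pde} satisfies
\[
\big|u(x)-\E\,Z[\rho,g,f](x)\big|\leq\eps.
\]
\item For the same data and points, the average $\NN_n$ of $n$ independent copies of $Z$ satisfies
\[
\P\big(|u(x)-\NN_n[\rho,g,f](x)|>2\eps\big)\leq2\exp(-n\,\eps^C).
\]
\end{enumerate}
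\end{theorem}

\begin{proof}
All choices below depend only on $\kappa,\alpha,d$ and $\eps$. We prove (2) with $24\eps$ in place of $\eps$, which is enough.

{\bf Step 1. Discretization in time.} By Lemma \ref{lemma exit}(2), there is a power of two $T\in[2,\eps^{-C}]$ such that $\P(\tau>T-1)\leq\eps$ and, if $\rho\leq1$ everywhere, also $\E\,\sigma(\tau-T)\leq\eps$. Choose an integer $k\leq C|\log\eps|$ with $T\theta^k\leq\eps$. Then choose a negative power of two $h\geq\eps^C$ with $t_*:=8^kh\leq\eps^{2/\alpha}$, and let $N = T/h$. With the tests \eqref{eq bits}, put
\[
\tau_h = h\cdot\min\{i:e_i=1\},\qquad Y_M = \prod_{i=1}^M(1-e_i) = 1_{\{\tau_h>Mh\}}.
\]
Clearly $\tau_h\geq\tau$. For $0\leq j<k$, let $i_j$ be the least odd integer with $i_jh-\tau\geq8^jh$. Then $i_jh-\tau<3\cdot8^jh\leq t_*$. If $e_{i_j}=0$, then $\rho(X_{i_jh})>-\frac\kappa2\sqrt h\geq-\frac\kappa2\sqrt{i_jh-\tau}$. Since $\rho(X_\tau)=0$, the strong Markov property and Lemma \ref{lemma exit}(1) give
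\[
\P(\tau_h>\tau+t_*)\leq\theta^k\leq\eps/T.
\]

Fix $\Theta\in C_c^\infty(\R)$ with $\Theta(z)=z$ on $[-1,1]$, $|\Theta|\leq2$ and $|\Theta'|\leq1$. Define
\begin{align}
u_h(x) &= \E\left[1_{\{\tau_h\leq T\}}\,\Theta(g(X_{\tau_h}))+\frac12\int_0^{\min\{\tau_h,T\}}\Theta(f(X_t))\d t\right]\notag\\
&= \sum_{M=1}^N\E\big[(Y_{M-1}-Y_M)\,\Theta(g(X_{Mh}))\big]+\frac12\int_0^T\E\big[Y_{\lfloor t/h\rfloor}\,\Theta(f(X_t))\big]\d t.\label{eq uh}
\end{align}
We compare this with \eqref{eq kakutani}. On the event $\{\tau\leq T-1,\ \tau_h\leq\tau+t_*\}$, the boundary terms differ by at most $\sup_{s\leq t_*}|g(X_{\tau+s})-g(X_\tau)|$, which has expectation at most $t_*^{\alpha/2}\leq\eps$. On the complement, which has probability at most $2\eps$, they differ by at most $3$. The source terms vanish if $f\equiv0$. Otherwise their expectations differ by at most
\[
\E\big|\min\{\tau_h,T\}-\tau\big|\leq\E\,\sigma(\tau-T)+t_*+T\,\P(\tau_h>\tau+t_*)\leq3\eps.
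\]
Thus $|u(x)-u_h(x)|\leq10\eps$.

{\bf Step 2. Reduction to short products.} By a \emph{combination of weight $A$} we mean an integral with respect to a signed measure of total variation at most $A$ which does not depend on the data or on $x$. Formula \eqref{eq uh} expresses $u_h(x)$ as a combination of weight $3N$ of terms
\[
\E\big[Y_M\,\Theta(\varphi(X_t))\big],\qquad0\leq M\leq N,\quad0\leq t\leq T,\quad\varphi\in\{g,f\}.
\]
Replace each $Y_M$ by the polynomial of Theorem \ref{theorem polynomial} with $\delta = \eps/N$. This changes the value by at most $6\eps$, and $D\leq C|\log\eps|$. By \eqref{eq average}, the result is a combination of weight $3N\cdot16^D$ of terms
\[
\E\Big[\Theta(\varphi(X_t))\prod_{i\in I}\chi(z_i)\Big].
\]
Apply Lemma \ref{lemma patterns} to each of them with $\delta = \eps/(N\cdot16^D)$. This changes the value by at most $6\eps$ again. Since $N$, $1/h$ and $C^D$ are all at most $\eps^{-C}$, we arrive at a combination of weight $A\in[1,\eps^{-C}]$ of terms
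\begin{equation}\label{eq short products}
\E\bigg[\Theta\big(\varphi(x+W_t)\big)\prod_{i\in I}\psi_i\left(\frac{\rho(x+W_{ih})}{2^{k_i}s_i}\right)\bigg],\qquad|I|\leq D,\quad k_i\geq0,\quad\psi_i\in\{\chi_0,\psi\}.
\end{equation}

{\bf Step 3. The random neuron.} Let $C_0\geq1$ be the constant of Lemma \ref{lemma product} for $\mathcal P = \{\chi_0,\psi,\Theta\}$. Apply the lemma with $\eta = \eps/(A\,C_0^{D+1})\geq\eps^C$ to each product in \eqref{eq short products}. Up to a further error of $\eps$, we obtain
\[
\int\E\,\ramp\bigg(\sum_{i\in I}w_i\,\rho(x+W_{ih})+v\,g(x+W_t)+v'f(x+W_t)+b\bigg)\d\mu(I,t,w,v,v',b).
\]
Here $\mu$ is a signed measure of total variation $A'\leq A\,C_0^{D+1}\leq\eps^{-C}$ which does not depend on the data or on $x$. On its support, $|w_i|\leq1/(\eta\sqrt h)$, $|v|,|v'|\leq1/\eta$ and $|b|\leq\eta^{-2}$.

Draw $(I,t,w,v,v',b)$ from $|\mu|/A'$ and let $a=\pm A'$ according to the sign of $\mu$. Independently draw a Brownian path. Take $y_0 = W_t$ and the points $W_{ih}$, $i\in I$, as the shifts, padding with zero weights and shifts if $|I|<D$. If $\sup_{s\leq T}|W_s|>2\sqrt{dT}\,A'/\eps$, set $a$ and all shifts to zero. This event has probability at most $\eps/A'$, so the mean changes by at most $\eps$. The resulting neuron satisfies (1), and the errors add up to $24\eps$.

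Finally, $|Z|\leq A'$. Hoeffding's inequality bounds the probability that $|\NN_n-\E Z|>\eps$ at a given point by $2\exp(-n\eps^2/(2A'^2))$. This gives (3) after enlarging $C$.
\end{proof}

In mean square, the width does not depend on the dimension at all. We equip the set of triples with the topology of locally uniform convergence.

\begin{corollary}\label{corollary mean square}
Let $\mathbf m$ be a Borel probability measure on quadruples $(\rho,g,f,x)$ such that, almost surely, $(\rho,g,f)$ is admissible and $0<\rho(x)\leq1$. There is a convolutional layer $\NN$ of width at most $\eps^{-C}$ and stencil size at most $C|\log\eps|$ with
\[
\int\big|u(x)-\NN[\rho,g,f](x)\big|^2\d\mathbf m\leq\eps^2.
\]
In particular, let $(\rho,g,f)$ be an admissible triple of networks with $\ell$ hidden layers and at most $m$ neurons, and let $\mu$ be any probability measure on $\{0<\rho\leq1\}$. Then $u$ is within $\eps$ in $L^2(\mu)$ of a network with $\ell+1$ hidden layers and at most $m\,\eps^{-C}$ neurons.
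\end{corollary}

\begin{proof}
By Theorem \ref{theorem main}(2), $u(x)$ is a uniform limit of continuous functions of the quadruple, so it is measurable. Apply the theorem with $\eps/2$. For each quadruple, $\E|u(x)-\NN_n(x)|^2\leq\eps^2/4+\eps^{-C}/n$. Choose $n$ so that this is at most $\eps^2$, integrate with respect to $\mathbf m$, and select a realization by Fubini's theorem. The last claim follows from \eqref{eq count}.
\end{proof}

Uniform bounds follow from a union bound over a net, as in \cite{BCL22}.

\begin{corollary}\label{corollary uniform}
Let $R\geq2$, let $(\rho,g,f)$ be admissible, and let $g,f$ be $\alpha$-H\"older on $\R^d$ with constant $R$. Put $\Omega' = \{0<\rho\leq1\}\cap B_R$.
\begin{enumerate}
\item Suppose that $\rho,g,f$ are approximated within $\eps^C$, uniformly on the ball of radius $R+\sqrt d\,\eps^{-C}$, by networks with $\ell$ hidden layers and at most $m$ neurons. Then $u$ is approximated within $\eps$, uniformly on $\Omega'$, by a network with $\ell+1$ hidden layers and at most $m\,d\,\eps^{-C}\log R$ neurons.
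\item Suppose that $\|\rho\|_{\B_1},\|g\|_{\B_\alpha},\|f\|_{\B_\alpha}\leq R$. Then $u$ is approximated within $\eps$, uniformly on $\Omega'$, by a ReLU network with two hidden layers and at most $(dR/\eps)^C$ neurons.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{theorem main}(1), every realization of $Z[\rho,g,f]$ satisfies $|Z(x)-Z(x')|\leq R\,\eps^{-C}|x-x'|^\alpha$ for $|x-x'|\leq1$. The same holds for $\NN_n$ and $\E Z$. Both thus vary by at most $\eps$ over distances up to $(\eps^C/R)^{1/\alpha}$. The ball $B_R$ has a net of this mesh with at most $(R/\eps)^{Cd}$ points. By Hoeffding's inequality, for a suitable $n\leq d\,\eps^{-C}\log R$, some realization has $|\NN_n-\E Z|\leq\eps$ on the net. It satisfies $|\NN_n-u|\leq4\eps$ on $\Omega'$.

For $x\in B_R$, the layer evaluates the data only in the ball of radius $R+\sqrt d\,\eps^{-C}$. Changing them there by at most $\eta$ changes its output by at most $\eta\,\eps^{-C}$. We may therefore replace the data by the given networks at the cost of another $\eps$. Claim (1) follows from \eqref{eq count} after replacing $\eps$ by $\eps/5$.

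For (2), let $\varphi\in\B_\alpha$ have norm at most $R$. By homogeneity and reweighting, $\varphi$ is the mean of neurons with $|w|+|b|=1$ and $|a|\leq2R$. On a ball of radius $R'\geq1$, these are bounded by $2RR'$ and are $\alpha$-H\"older with constant $2R$. The same net argument approximates $\varphi$ uniformly within $\eta\leq1/2$ by an average of $(dRR'/\eta)^C$ of them. Replacing $\sigma^\alpha$ by a piecewise linear interpolant on $[-R',R']$ gives a ReLU network with one hidden layer and a size of the same form. The function $\rho$ is treated likewise, and (1) applies with $\ell=1$.
\end{proof}

By Lemma \ref{lemma examples} and Remark \ref{remark normalization}, the first part applies to the whole of every bounded convex domain and to arbitrary H\"older data, with bounds polynomial in $d$, $R$ and $1/\eps$. The second part applies to the region above a Barron graph, to the ball, and to the non-convex domains of Example \ref{example ball}.

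\subsection{The additional layer is necessary}\label{section lower}

On the unit ball, the data $\rho = 1-|x|$, $g = \sigma(x_1)/2$ and $f=0$ are admissible with $\kappa=1/3$ and $\alpha=1$. By Corollary \ref{corollary uniform}, two hidden layers and $(d/\eps)^C$ neurons approximate the harmonic extension of $\sigma(x_1)$ uniformly, with a universal constant $C$. One hidden layer cannot do this.

\begin{theorem}\label{theorem lower}
Let $d\geq3$ and let $u$ be the harmonic function on $B_1\subset\R^d$ with boundary values $\sigma(x_1)$. Let $\mu$ be the uniform probability measure on $B_1\cap\{x_1=0\}$. If $F(x) = \sum_{i=1}^nF_i(w_i^Tx)$ with $n\leq2^{d-2}$, arbitrary $w_i\in\R^d$ and arbitrary continuous $F_i:\R\to\R$, then
\[
\sup_{B_1}|u-F|\geq\|u-F\|_{L^2(\mu)}\geq c\,d^{-4}
\]
for a universal constant $c>0$.
\end{theorem}

This is a quantitative version of \cite[Lemma 3.1]{EW20}. The restriction of $u$ to $\{x_1=0\}$ is radial, and radial functions are a known source of depth separation \cite{ES16}. The proof in Appendix \ref{appendix lower} follows the comparison of ridge and polynomial approximation for radial functions in \cite{KLM08}, keeping track of the dimension.

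\section{Limitations and Open Questions}\label{section open}

The exponent $C$ produced by our proof is very large, already for convex domains. The deep networks of \cite{GH22, BCL22} have much better exponents, and they use the distance function only inside the domain, while we evaluate $\rho$ on both sides of the boundary. We do not know the best exponent for one additional layer.

The class of domains in \cite{BCL22} and ours both contain the bounded convex sets, but neither contains the other. A Barron graph may have re-entrant corners. On the other hand, an exterior ball of fixed radius yields \eqref{eq regular} with a dimension-free $\kappa$ only for times of order $d^{-2}$. It is open whether one additional layer of polynomial size suffices under the exterior ball condition alone.

Our error bounds concern the values of $u$. An analysis of the Deep Ritz method would also need bounds for the gradient up to the boundary. The weights of the layer can be sampled without any training, but we make no claim that gradient descent finds them.

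Finally, Theorem \ref{theorem lower} proves the additional layer necessary for $\ell=1$. We do not know whether it is necessary for data with two or more hidden layers.

\appendix

\section{Proof of Lemma \ref{lemma product}: Products of bump functions}\label{appendix product}

Let $F(z) = \prod_j\psi_j(z_j)$. We first find a function $q$ such that
\begin{equation}\label{eq step representation}
F(z) = \int_{S^{k-1}}\int_\R1_{\{\omega^Tz>b\}}\,q(\omega,b)\d b\d\omega,\qquad\int_{S^{k-1}}\sup_{b\in\R}\,(1+b^2)\,|q(\omega,b)|\d\omega\leq C^k,
\end{equation}
where $\mathrm d\omega$ is the surface measure. For $k=1$, take $q(1,\cdot) = \psi_1'$ and $q(-1,\cdot)=0$.

For $k\geq2$, normalize the Fourier transform by $F(z) = \int\hat F(\xi)\,e^{i\xi^Tz}\d\xi$. In polar coordinates,
\[
F(z) = \int_{S^{k-1}}F_\omega(\omega^Tz)\d\omega,\qquad F_\omega(b) = \operatorname{Re}\int_0^\infty\hat F(s\omega)\,s^{k-1}e^{isb}\d s.
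\]
By the Riemann--Lebesgue lemma, $F_\omega$ vanishes at $-\infty$. Put $q(\omega,\cdot) = F_\omega'$. The function $s^k\hat F(s\omega)$ and its derivative vanish at $s=0$, so two integrations by parts give
\[
(1+b^2)\,|q(\omega,b)|\leq\int_0^\infty\big|s^k\hat F(s\omega)\big|+\big|\partial_s^2\big(s^k\hat F(s\omega)\big)\big|\d s.
\]
The integral of the right hand side over the sphere is at most
\[
\int_{\R^k}|\xi|\,|\hat F|+k^2\,|\xi|^{-1}|\hat F|+2k\,|\nabla\hat F|+|\xi|\,|D^2\hat F|\d\xi.
\]
Now $\hat F$ is a tensor product of Schwartz functions from a fixed finite set. Bounding Euclidean norms by sums of entries, we see that the first, third and fourth terms contribute at most $C^k$. So does the second, since
\[
\int_{\R^k}|\xi|^{-1}|\hat F|\d\xi\leq\|\hat F\|_{L^1}+\frac{|S^{k-1}|}{k-1}\,\|\hat F\|_{L^\infty}
\]
and $|S^{k-1}|$ is bounded in $k$. This proves \eqref{eq step representation}.

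Let $\mu$ have density $q$ on $S^{k-1}\times[-1/\eta,1/\eta]$. Its total variation is at most $\pi C^k$. The discarded biases contribute at most $2\eta\,C^k$ to the integral. The function $\ramp((\omega^Tz-b)/\eta)$ differs from $1_{\{\omega^Tz>b\}}$ by at most $1$, and only for $b$ in an interval of length $\eta$. This contributes at most $\eta\,C^k$. Enlarging $C$ completes the proof. \qed

\section{Proof of Theorem \ref{theorem lower}: Shallow networks on the ball}\label{appendix lower}

We identify $\{x_1=0\}$ with $\R^m$, $m=d-1$. Under $\mu$, the variable $s=|x|^2$ has density $\nu s^{\nu-1}$ on $[0,1]$, where $\nu=m/2$. Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials of this density with positive leading coefficients, and let $A = \int u(x)\,\pi_d(|x|^2)\d\mu$.

{\bf Step 1. Reduction to one coefficient.} We show that $\|u-F\|_{L^2(\mu)}\geq|A|/\sqrt2$. Let $\mathcal V$ be the space of polynomials on $\R^m$ of degree at most $2d$ which are orthogonal in $L^2(\mu)$ to all polynomials of degree less than $2d$. Let $G$ be the Gegenbauer polynomial of degree $2d$ and index $m/2$. Denote by $\mathcal H_k$ the space of homogeneous polynomials of degree $k$, with the inner product of the uniform probability measure on $S^{m-1}$. We use the following facts for unit vectors $w,w'\in\R^m$, see \cite{Pet98}.
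\begin{enumerate}
\item The function $x\mapsto G(w^Tx)$ lies in $\mathcal V$. The orthogonal projection onto $\mathcal V$ of any square integrable function of $w^Tx$ is a multiple of it.
\item We have $\int G(w^Tx)\,G(w'^Tx)\d\mu = c_0\,G(w^Tw')$, with $c_0>0$ independent of $w$ and $w'$.
\item On the sphere, $G(w^Tw')$ is the reproducing kernel of $\mathcal H_{2d}$. We write $G_w\in\mathcal H_{2d}$ for the kernel function at $w$.
\end{enumerate}
By (2) and (3), the assignment $G_w\mapsto G(w^Tx)$ extends to a positive multiple of a linear isometry from $\mathcal H_{2d}$ into $\mathcal V$, which commutes with rotations. It maps the constant function $1$ on the sphere to a non-zero radial element of $\mathcal V$, that is, to a non-zero multiple of $\pi_d(|x|^2)$.

On $\R^m$, the function $F$ is a sum of at most $n$ ridge functions, whose directions we again call $w_i$ and take to be unit vectors. Since $u$ is radial on $\R^m$, its projection onto $\mathcal V$ is $A\,\pi_d(|x|^2)$. Projecting $u-F$ onto $\mathcal V$ and using (1), we find
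\[
\|u-F\|_{L^2(\mu)}\geq|A|\cdot\operatorname{dist}\big(1,\operatorname{span}\{G_{w_1},\dots,G_{w_n}\}\big),
\]
where the distance is taken in $\mathcal H_{2d}$.

The space $\mathcal H_d$ has dimension $N = \binom{2d-2}d\geq2^{d-1}$. Let $Q_1,\dots,Q_{N'}$ be an orthonormal basis of its subspace of polynomials which vanish at all $w_i$. Then $N'\geq N-n\geq N/2$. The polynomial $P = \sum_jQ_j^2\in\mathcal H_{2d}$ vanishes at the $w_i$, so it is orthogonal to all $G_{w_i}$. By rotation invariance, the squares of a full orthonormal basis of $\mathcal H_d$ add up to $N$ on the sphere. Hence $0\leq P\leq N$ there, $\langle P,1\rangle=N'$ and $\|P\|^2\leq NN'$. The distance is thus at least $\langle P,1\rangle/\|P\|\geq\sqrt{N'/N}\geq1/\sqrt2$.

{\bf Step 2. The power series of $u$.} Let $\omega(t)\propto(1-t^2)^{(d-3)/2}$ be the probability density of $x_1$ on $S^{d-1}$, and let $p_k$ be its orthonormal polynomials. Since $\omega$ is maximal at $0$, we have $\omega(0)\geq1/2$. The Gegenbauer equation reads $\big((1-t^2)\,\omega\,p_k'\big)' = -k(k+d-2)\,\omega\,p_k$. We multiply it by $\sigma$, integrate by parts twice and use $\big((1-t^2)\,\omega\big)' = -(d-1)\,t\,\omega$. This gives
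\[
\int_{-1}^1\sigma\,p_k\,\omega\d t = -\frac{\omega(0)\,p_k(0)}{(k-1)(k+d-1)}\qquad\text{for }k\geq2.
\]
The harmonic extension of $p_k(x_1)$ is $|x|^kp_k(x_1/|x|)$, and $p_k(0)=0$ for odd $k$. On $\{x_1=0\}$ we therefore have
\[
u(x) = u(0)-\sum_{i\geq1}b_i\,|x|^{2i},\qquad b_i = \frac{\omega(0)\,p_{2i}(0)^2}{(2i-1)(2i+d-1)}\geq0.
\]
The series converges in $L^2(\mu)$, because its terms are non-negative and $u$ is bounded.

The recurrence $t\,p_k = a_{k+1}p_{k+1}+a_kp_{k-1}$ has coefficients $a_k^2 = \frac{k(k+d-3)}{(2k+d-2)(2k+d-4)}$. For $k\geq1$,
\[
\frac{a_k^2}{a_{k+1}^2} = \frac k{k+1}\cdot\frac{(k+d-3)(2k+d)}{(k+d-2)(2k+d-4)}\geq\frac k{k+1},
\]
since the numerator of the second fraction exceeds its denominator by $2k+3d-8>0$. Thus
\[
p_{2i}(0)^2 = \prod_{l=1}^i\frac{a_{2l-1}^2}{a_{2l}^2}\geq\prod_{l=1}^i\frac{2l-1}{2l}\geq\frac1{2\sqrt i},
\]
and $b_i\geq c\,d^{-5}$ for $3d^2\leq i\leq6d^2$.

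{\bf Step 3. The size of the coefficient.} Rodrigues' formula for the Jacobi polynomial $\pi_d$ gives
\[
\int_0^1s^i\,\pi_d(s)\,\nu s^{\nu-1}\d s = \frac{\sqrt{\nu(2d+\nu)}}{i+\nu+d}\,\prod_{l=0}^{d-1}\frac{i-l}{i+\nu+l}.
\]
This is zero for integers $0\leq i<d$ and positive for $i\geq d$. For $3d^2\leq i\leq6d^2$, the first factor is at least $c/d$ and the product is at least $1-d(\nu+d-1)/i\geq1/2$. All terms of the series contribute to $A$ with the same sign. Keeping those with $3d^2\leq i\leq6d^2$, we obtain $|A|\geq c\,d^2\cdot d^{-5}\cdot d^{-1} = c\,d^{-4}$. Together with Step 1, this proves the theorem. \qed

\end{document}
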